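# Near-Optimal Time Lower Bounds for Testing Almost $k$-wise Independence under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to test whether a distribution over $\{0,1\}^n$ is $(\epsilon,k)$-wise independent or $\delta$-far from being so. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie derived a superpolynomial lower bound from a conjecture about hidden cliques in random graphs. They left open whether a standard assumption suffices.

We show that the randomized Exponential Time Hypothesis (ETH) suffices, and that it gives a nearly optimal bound. Fix $\gamma,\eta\in(0,1)$, and let $k$ be a large constant or a regularly growing function that is at most $\lg n$. Then every tester needs time $n^{k^{1-\eta}}$ when $\epsilon+\delta\le 2^{-\gamma k}$, and also for all positive constants with $\epsilon+\delta<1$. Exhaustive search has exponent $O(k)$. In the first range, the hard distributions are linear, and either they are *exactly* $k$-wise independent or some $k$ coordinates have entropy at most $\gamma k$.

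Under the same hypothesis we prove a worst-case form of the hidden clique conjecture itself. It takes time $n^{(\lg n)^{1-\eta}}$ to distinguish graphs with a clique of size $2^{(\lg n)^{1-\eta}}$ from graphs that are quasirandom down to sets of size $O(\log n)$. Both results follow from a deterministic reduction from 3SAT whose output is either a lossless expander or a graph with a small set that barely expands.

## 1 Introduction

A random string $X\in\{0,1\}^n$ is *$(\epsilon,k)$-wise independent* if, on every $k$ coordinates, every pattern has probability within $\epsilon$ of $2^{-k}$. When $\epsilon=0$ it is *$k$-wise independent*. Such strings are a basic tool in derandomization, and one would like to recognize them efficiently.

Alon et al. [3] initiated the study of this question. Exact independence requires $n^{\Omega(k)}$ samples to test (see also [24]). For $\epsilon>0$, however, $O(k\log n/\epsilon^2\delta^2)$ samples suffice. The obstacle is then computational, since the tester examines all $\binom nk$ sets of coordinates.

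For $k=\Theta(\log n)$, it was shown in [3] that a polynomial time tester would find a clique hidden in $G(n,1/2)$. This is an average-case assumption. The authors noted that it was unclear whether a more standard one could replace it, because the problem has a quasi-polynomial time algorithm.

In this work we replace it by ETH in its randomized form, and determine the exponent of the running time up to a factor $k^{\eta}$, for any $\eta>0$. We also show that hidden cliques remain hard, under the same hypothesis, when "random" is replaced by "quasirandom."

### 1.1 Our Results and Techniques

**Definition 1.1** (Testing [3])**.** *A* tester *receives independent samples of $X$. With probability at least $2/3$, it accepts if $X$ is $(\epsilon,k)$-wise independent, and rejects if $X$ is at statistical distance at least $\delta$ from every such string.*

Call $k=k(n)$ *admissible* if it is nondecreasing, computable in time $O(n)$, and satisfies $k(n)\le\lg n$ and $k(2n)\le 2k(n)$ for large $n$. Call it *large* if it eventually exceeds a threshold that depends on the constants in the statement at hand. Large constants and the functions $\lfloor\alpha\lg n\rfloor$, $0<\alpha\le1$, are examples. Throughout, $\gamma,\eta\in(0,1)$ are arbitrary constants, and rETH denotes randomized ETH. Table 1 compares our bounds with that of [3].

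Table 1: Time complexity of testing $(\epsilon,k)$-wise independence

| Reference | Parameters | Assumption | Lower bound |
|---|---|---|---|
| [3] | $k=\Theta(\log n)$, $\epsilon\delta=n^{-\Theta(1)}$ | hidden clique | $n^{\omega(1)}$ |
| this paper† | $\epsilon+\delta\le2^{-\gamma k}$ | rETH | $n^{k^{1-\eta}}$ |
| this paper† | positive constants, $\epsilon+\delta<1$ | rETH | $n^{k^{1-\eta}}$ |

†For large admissible $k$. The upper bound is $n^{O(k)}/\mathrm{poly}(\epsilon\delta)$.

#### 1.1.1 Testing $(\epsilon,k)$-wise independence

**Theorem 1.2** (Time lower bound)**.** *Assume rETH, and let $k$ be large and admissible. No tester runs in time $n^{k^{1-\eta}}$ if either*

*(a) $\epsilon\ge0$, $\delta>0$ and $\epsilon+\delta\le2^{-\gamma k}$, or*

*(b) $\epsilon,\delta>0$ are constants with $\epsilon+\delta<1$.*

Part (a) covers the parameters of [3, Theorem 4.4] for every clique size up to $\sqrt n$. In part (b), $O(k\log n)$ samples suffice.

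Part (a) holds even when the distribution is given explicitly. Given vectors $v_1,\dots,v_n$ over $\mathbb F_2$, let $X_i=\langle v_i,z\rangle$ for a uniform $z$. The entropy of a set of coordinates is the rank of the corresponding vectors.

**Theorem 1.3** (Independence versus low rank)**.** *Assume ETH, and let $k$ be large and admissible. No deterministic algorithm running in time $n^{k^{1-\eta}}$ distinguishes, given $v_1,\dots,v_n\in\mathbb F_2^n$, the case that every $k$ of them are linearly independent from the case that some $k$ of them have rank at most $\gamma k$.*

The constant $\gamma$ cannot be replaced by $k^{-2\eta}$, since a dependency can be found in time $n^{O(\gamma k)}$.

The closest earlier results concern the minimum distance of codes [7, 15, 18, 21] and the $k$-set intersection problem [9, 19]. The former guarantee one linear dependency among the $k$ vectors, whereas Theorem 1.3 guarantees $(1-\gamma)k$ independent ones. The latter produce set systems in which intersections are small, rather than nearly independent coordinates.

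#### 1.1.2 Hidden cliques in quasirandom graphs

Call an $n$-vertex graph *$\zeta$-quasirandom* if:

- it has no clique or independent set with more than $(2+\zeta)\lg n$ vertices; and
- the edge density between any two disjoint sets, each of at least $4\zeta^{-2}\lg n$ vertices, is within $\zeta$ of $1/2$.

The random graph $G(n,1/2)$ has these properties with high probability.

**Theorem 1.4** (Worst-case hidden clique)**.** *Assume rETH, and fix $\zeta\in(0,1)$. No randomized algorithm running in time $n^{(\lg n)^{1-\eta}}$ distinguishes $\zeta$-quasirandom graphs from graphs that have a clique of size $2^{(\lg n)^{1-\eta}}$.*

Exhaustive search solves this problem in time $n^{O(\log n)}$. The theorem does not prove the average-case conjecture, since our graphs are not distributed as $G(n,1/2)$. Its clique size is $n^{o(1)}$, which is within the range $t\ge\lg^3n$ considered in [3].

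Braverman, Ko, Rubinstein and Weinstein [8] obtained an $n^{\tilde\Omega(\log n)}$ bound under ETH for distinguishing a clique from density $1-c$, for one small constant $c$. Larger gaps were obtained with much weaker time bounds [10, 20] (see also [28]). Manurangsi, Rubinstein and Schramm [22] obtained large gaps with tight time bounds by assuming a strengthened hidden clique conjecture.

We expect that some superpolynomial bound for testing could be extracted from [20]. To our knowledge, what is new here is the combination of a near-optimal exponent, an extreme gap and a worst-case assumption.

#### 1.1.3 Lossless expansion

All of the above follows from one reduction (Theorem 3.1), which also gives the next result. We write $\Gamma(S)$ for the set of neighbors of $S$.

**Theorem 1.5** (Lossless expansion)**.** *Assume ETH, and let $k$ be large and admissible. Consider bipartite graphs with $n$ left vertices, all of the same degree $D\le k^\eta$. No deterministic algorithm running in time $n^{k^{1-\eta}}$ distinguishes the case that $|\Gamma(S)|\ge(1-\gamma)D|S|$ for all left sets with $|S|\le k/\gamma$ from the case that $|\Gamma(S)|\le\gamma Dk$ for some left set with $|S|=k$.*

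We encode a satisfying assignment as a vector-valued polynomial, as in the near-optimal parameterized PCP of [13] (see also [4]). Left vertices are polynomials on planes, and right vertices record local information at points. The restrictions of one global polynomial share many neighbors.

The difficulty is that a non-expanding set may use many polynomials on a few planes, where a PCP guarantees nothing. We rule this out by recording derivatives at each point, in all the directions used by any plane. On each plane the graph is then a multiplicity code, which Kalev and Ta-Shma [17] showed to be a lossless expander.

Recording derivatives is affordable only if there are very few directions. We therefore use a tree of constantly many directions, and prove a low-degree test for it in the style of [26, 23]. A constant-size hashing gadget, as in the constructions of [11, 12], makes the whole graph lossless.

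## 2 Preliminaries

### 2.1 Hypotheses and polynomials

ETH states that for some $c>0$, no deterministic algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{cN})$. This form follows from the usual one by sparsification [16]. The hypothesis rETH is the same statement for bounded-error randomized algorithms.

We write $\mathbb F=\mathbb F_p$ for a prime $p$, and $\partial_z$ for the derivative in direction $z$. The degree of a polynomial map is the largest total degree of a component. We often use the Schwartz–Zippel bound: a nonzero map of degree $d$ vanishes on at most a $d/p$ fraction of the points.

### 2.2 A sparse family of planes

Fix $m\ge4$ and $3\le r<p$. Give each subspace $E$ of dimension $j\ge3$ a basis and $r$ *children*. These are the kernels of the functionals with coefficient vectors $(1,a,\dots,a^{j-1})$, for $a\in[r]$. Any three of these functionals are linearly independent.

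Starting from $\mathbb F^m$ and stopping at dimension two, we obtain a tree with $R=r^{m-2}$ leaves $E_1,\dots,E_R$. A *plane* is an index $i$, called its *family*, together with a coset of $E_i$. There are $k_0=Rp^{m-2}$ planes, and each point lies on exactly one plane of each family. A *random incidence* $(u,x)$ is a uniform plane $u$ and a uniform point $x\in u$.

A functional that is nonzero on $E$ vanishes on at most one child of $E$. This gives the following.

**Fact 2.1.** *A nonzero linear functional on $\mathbb F^m$ vanishes on $E_i$ for at most an $m/r$ fraction of the indices $i$.*

**Lemma 2.2** (Mixing)**.** *Let $\ell$ and $\tau$ be nonnegative integer functions on planes and on points, with means $\bar\ell$ and $\bar\tau$. Put $\lambda=\sqrt{m/r}$. For a random incidence,*
$$\mathbf E\min\{\ell(u),\tau(x)\}\le\min\{\bar\ell\Pr[\tau>0],\ \bar\tau\Pr[\ell>0]\}+\lambda\sqrt{\bar\ell\bar\tau}.$$

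*Proof.* Let $T$ be a set of points of density $a'$. Averaging over the cosets of $E_i$ keeps exactly the characters that are trivial on $E_i$. By Parseval's equality and Fact 2.1, the density of $T$ in a random plane has variance at most $\lambda^2a'$. For a set $U$ of planes of density $a$, Cauchy–Schwarz then gives
$$\Pr[u\in U,\ x\in T]\le aa'+\lambda\sqrt{aa'}.$$
Apply this to $U=\{\ell\ge j\}$ and $T=\{\tau\ge j\}$, sum over $j\ge1$, and use Cauchy–Schwarz on the second terms. □

## 3 Hardness of lossless expansion

In this section we prove the main reduction. Section 3.1 presents three lemmas, Section 3.2 gives the construction, and Section 3.3 proves soundness.

**Theorem 3.1** (Main reduction)**.** *For all $\gamma,\eta\in(0,1)$ there are a constant $k_*$ and a deterministic algorithm with the following behavior. Its input is a 3CNF formula $\varphi$ with $N$ clauses, and integers $k\ge k_*$ and $b\ge N/k^{1-\eta}+k^\eta$. In time $\mathrm{poly}(N,2^b)$ it outputs a bipartite graph with $2^b$ left vertices, all of the same degree $D\le k^\eta$, such that:*

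1. *If $\varphi$ is satisfiable, some set of $k$ left vertices has at most $\gamma Dk$ neighbors.*
2. *Otherwise, every set $S$ of at most $k/\gamma$ left vertices has at least $(1-\gamma)D|S|$ neighbors.*

### 3.1 Three lemmas

The first lemma is a version of the theorem of [17], whose method goes back to [14]. We include a short proof of the form that we need.

**Lemma 3.2** (Derivatives separate polynomials)**.** *Let $2sd<p$, and let $S$ be a set of at most $2^{s-1}$ maps $\mathbb F^2\to\mathbb F^M$ of degree at most $d$. For a uniform $x\in\mathbb F^2$, the expected number of distinct tuples $(\partial_1^a\partial_2^{a'}f(x))_{0\le a,a'<s}$ with $f\in S$ is at least $(1-4sd/p)|S|$.*

*Proof.* We prove the univariate statement with factor $1-2sd/p$. The lemma follows by applying it to the first variable, with polynomials in the second variable as coefficients, and then to the second variable.

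Identify the coefficient space with an extension field $\mathbb K$ of $\mathbb F$, so that $S\subset\mathbb K[t]$. Assume $S$ is nonempty. Consider polynomials $Q\in\mathbb K[t,y_0,\dots,y_{s-1}]$ that are multilinear in $y$ and have degree at most $sd$ in $t$. Write
$$Q[f]=Q(t,f,f',\dots,f^{(s-1)}),$$
a polynomial of degree at most $2sd$. Since $2^s(sd+1)>|S|(2sd+1)$, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in S$.

Such a $Q$ involves some variable $y_j$. Choose $Q$ so that the largest such index $j$ is as small as possible. Write $Q=Ay_j+B$, where $A\ne0$ and $A,B$ involve only $t,y_0,\dots,y_{j-1}$. By minimality, $A[f]\ne0$ for some $f\in S$.

Let $t_0\in\mathbb F$ not be a root of $A[f]$. Suppose that $g\in S\setminus\{f\}$ has the same derivatives of orders $0,\dots,s-1$ as $f$ at $t_0$. Then $f-g$ vanishes at $t_0$ to some order $e$ with $s\le e\le d<p$. We have
$$0=Q[f]-Q[g]=A[f]\,(f-g)^{(j)}+(A[f]-A[g])\,g^{(j)}+(B[f]-B[g]).$$
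The first term has order exactly $e-j$ at $t_0$, and the others have order at least $e-j+1$. This is a contradiction.

Hence, at $p-2sd$ or more points, no other member of $S$ has the tuple of $f$. Remove $f$ and apply induction. □

The second lemma expresses satisfiability by conditions on a polynomial map and its first derivatives. It is proved in Appendix A.1.

**Lemma 3.3** (Arithmetization)**.** *Fix $m$, and let $h\ge2$ and $d=4mh<p$. From a 3CNF formula $\varphi$ with $N$ clauses one can compute, in time $\mathrm{poly}(N,p)$:*

- *an integer $w=O(N/h^{m-1}+1)$;*
- *a set $\mathcal E$ of polynomials $\Phi(x,y)$, of degree at most $d$ in $x\in\mathbb F^m$ and at most $3$ in $y\in\mathbb F^w$;*
- *a set $\mathcal I\subseteq[w]\times[m]$.*

*Call $P:\mathbb F^m\to\mathbb F^w$ a* solution *if $\Phi(x,P(x))\equiv0$ for all $\Phi\in\mathcal E$ and $\partial P_c/\partial x_j\equiv0$ for all $(c,j)\in\mathcal I$. If $\varphi$ is satisfiable, there is a solution of degree at most $d$. If there is a solution of degree less than $p$, then $\varphi$ is satisfiable.*

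The third lemma is proved in Appendix A.2. It is essential that $\beta$ does not depend on $r$.

**Lemma 3.4** (Low-degree test)**.** *For every $m$ and $a>0$ there is $\beta>0$ such that the following holds whenever $r$ and $p/d$ are large enough in terms of $m$ and $a$. Let $\pi:\mathbb F^m\to\mathbb F^M$ be any function, with $M$ arbitrary. Let some planes $u$ be assigned maps $f_u:u\to\mathbb F^M$ of degree at most $d$. Suppose that, for a random incidence, $f_u$ is defined and $f_u(x)=\pi(x)$ with probability at least $a$. Then some map $G$ of degree at most $2^md$ satisfies $G|_u=f_u$ on at least a $\beta$ fraction of all planes.*

### 3.2 The construction

**Parameters.** Choose $m\ge4$ with $2/(m-2)<\eta$, and set
$$\gamma_1=2^{-m}\gamma,\qquad\kappa=\gamma\gamma_1/3,\qquad L=8/(\gamma\kappa^2),\qquad a=\kappa^3/(4L^2).$$
Take $\beta$ from Lemma 3.4. Then choose $r$ large enough for that lemma, and so that
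$$r\ge1/\gamma_1,\qquad\lambda\le\kappa^{3/2}/8,\qquad m/r<\beta/2.$$
Put $B=\lceil\gamma_1R\rceil\le2\gamma_1R$. All of these are constants.

Let $p$ be the least prime with $k_0=Rp^{m-2}\ge k$. By Bertrand's postulate, $k_0\le2^{m-2}k$ for large $k$. Set
$$h=\lfloor p/\lg^2p\rfloor,\qquad d=4mh,\qquad s=\lceil\lg(k_0/\gamma)\rceil+1.$$
Then $sd/p=O(1/\lg p)$. So for large $k$, Lemma 3.4 applies, $4sd/p\le\kappa$, and $4\cdot2^md/p<\beta/2$. Apply Lemma 3.3 to $\varphi$.

**Labels.** We work with maps $(P,V)$ into $\mathbb F^w\times\mathbb F^{w\times m}$, where $V$ is meant to be the Jacobian of $P$. Such a map, defined on a plane of family $i$, is *legal* if at every point of the plane
$$\Phi(x,P(x))=0\ \ (\Phi\in\mathcal E),\qquad V_{c,j}=0\ \ ((c,j)\in\mathcal I),\qquad\partial_zP=Vz\ \ (z\in E_i).\tag{1}$$

Fix vectors $z_1,\dots,z_{2R}$ such that $z_{2i-1},z_{2i}$ is a basis of $E_i$. For $e\in\{0,\dots,s-1\}^{2R}$, write $\partial^e=\prod_j\partial_{z_j}^{e_j}$.

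A *label* of a plane $u$ of family $i$ is a tuple $f=(f_e)$, indexed by those $e$ with $e_{2i-1}=e_{2i}=0$. Each $f_e$ is a map $u\to\mathbb F^w\times\mathbb F^{w\times m}$ of degree at most $d$, and $f_0$ must be legal. The *jet* of $f$ at $x\in u$ is the tuple, indexed by all $e$,
$$\mathrm{jet}_f(x)_e=\partial_{z_{2i-1}}^{e_{2i-1}}\partial_{z_{2i}}^{e_{2i}}f_{e'}(x),$$
where $e'$ is $e$ with entries $2i-1$ and $2i$ set to zero. Jets from different families thus lie in the same space.

**The graph.** The left vertices are the pairs $(u,f)$ of a plane and a label of it. If $u$ has family $i$, the neighbors of $(u,f)$ are
$$\big(x,\ \mathrm{jet}_f(x),\ g,\ g(i)\big)\qquad\text{for all }x\in u\text{ and all functions }g:[R]\to[B].$$
The degree is $D=p^2B^R$, which is at most $k^\eta$ for large $k$.

There are at most $k_0\,p^{w(m+1)s^{2R}(d+1)^2}$ left vertices. The logarithm of this number is at most
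$$(N/p^{m-3}+p^2)\lg^{O(1)}p\ \le\ N/k^{1-\eta}+k^\eta$$
for large $k$. We pad to $2^b$ left vertices, giving each new vertex $D$ private neighbors. Padding preserves both conclusions, so we ignore it below. The graph can be built by enumeration in time $\mathrm{poly}(N,2^b)$.

**Completeness.** Let $P$ be a solution of degree at most $d$, and let $G=(P,V)$, where $V$ is its Jacobian. Label every plane $u$ by $f_e=(\partial^eG)|_u$. The jet at $x$ is then $(\partial^eG(x))_e$, whatever the plane. So these $k_0\ge k$ vertices have at most
$$p^mB^{R+1}\le2\gamma_1k_0D\le\gamma Dk$$
neighbors in total. Any $k$ of them prove item 1.

### 3.3 Soundness

Let $\varphi$ be unsatisfiable, and let $S$ be a nonempty set of at most $k/\gamma$ left vertices. For a point $x$ and a jet $y$, let $I(x,y)$ be the set of families that contain some $(u,f)\in S$ with $x\in u$ and $\mathrm{jet}_f(x)=y$. Call $y$ *heavy at $x$* if $|I(x,y)|>\kappa R$, and *light* otherwise.

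**Claim 3.5.** $\sum_{x}\sum_{y\text{ heavy at }x}|I(x,y)|\le\kappa p^2|S|$.

We first finish the proof assuming the claim. Since $|S|\le2^{s-1}$, Lemma 3.2 applies to the labels that $S$ uses on each plane. Summing over planes gives
$$\sum_{x,y}|I(x,y)|\ge(1-\kappa)p^2|S|.$$
For a light pair and a uniform $g$, we have $\mathbf E|g(I)|\ge|I|(1-|I|/B)\ge(1-\kappa/\gamma_1)|I|$. Therefore
$$|\Gamma(S)|=B^R\sum_{x,y}\mathbf E_g|g(I(x,y))|\ \ge\ (1-\kappa/\gamma_1)(1-2\kappa)D|S|\ \ge\ (1-\gamma)D|S|.$$

*Proof of Claim 3.5.* Define three counts:

- $\ell(u)$ is the number of vertices of $S$ on the plane $u$;
- $\tau(x)$ is the number of heavy jets at $x$;
- $c(u,x)$ is the number of heavy jets at $x$ attained by vertices of $S$ on $u$.

Then $c(u,x)\le\min\{\ell(u),\tau(x)\}$. The mean of $\ell$ is $\mu=|S|/k_0\le1/\gamma$. Since $\kappa R\sum_x\tau(x)\le p^2|S|$, the mean of $\tau$ is at most $\mu/\kappa$.

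Suppose the claim fails, which means that $\mathbf E\,c(u,x)>\kappa\mu$. We will find a solution.

*Step 1: $S$ is spread over many planes.* In each use of Lemma 2.2 below, the error term is at most $\lambda\mu/\sqrt\kappa\le\kappa\mu/8$. Applying the lemma to $\ell$ and $\tau$ gives $\kappa\mu<\mu^2/\kappa+\kappa\mu/8$. Hence $\mu\ge\kappa^2/2$.

Next apply it to $\ell\cdot\mathbf 1[\ell>L]$ and $\tau$, and then to $\ell$ and $\tau\cdot\mathbf 1[\tau>L]$. By Markov's inequality, each application gives at most
$$\mu^2/(\kappa L)+\kappa\mu/8\le\kappa\mu/4.$$
It follows that
$$\mathbf E\big[c(u,x)\,\mathbf 1[\ell(u)\le L,\ \tau(x)\le L]\big]\ge\kappa\mu/2\ge\kappa^3/4.$$

*Step 2: decoding.* For each plane with $\ell(u)>0$, pick one of its vertices in $S$ at random. For each point with $\tau(x)>0$, pick a heavy jet at random. The chosen label has the chosen jet on an expected fraction at least $\kappa^3/(4L^2)=a$ of the incidences. Fix a choice that attains this.

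Let $f_u$ be the $e=0$ component of the chosen label. Let $\pi(x)$ be the $e=0$ entry of the chosen jet, or zero if no jet was chosen. By Lemma 3.4, some $G=(P,V)$ of degree at most $2^md$ is legal on a $\beta$ fraction of the planes.

*Step 3: $P$ is a solution.* Call a family *good* if $G$ is legal on at least a $\beta/2$ fraction of its planes. At least a $\beta/2$ fraction of the families are good.

For a good family, each equation in (1) has degree at most $4\cdot2^md$ and holds on a $\beta/2$ fraction of $\mathbb F^m$. It therefore holds identically. Since $\beta/2>m/r$, Fact 2.1 shows that the spaces $E_i$ of the good families span $\mathbb F^m$. Thus $V$ is the Jacobian of $P$, and $P$ is a solution of degree less than $p$. This contradicts Lemma 3.3. □

This completes the proof of Theorem 3.1.

## 4 Testing $(\epsilon,k)$-wise independence

We first convert expansion into linear independence, and then derive the time bounds.

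### 4.1 From expansion to rank

The conversion uses the expander code argument of Sipser and Spielman [27].

**Lemma 4.1.** *Theorem 3.1 remains true with $2^b$ vectors over $\mathbb F_2$ as output and the following two conclusions. If $\varphi$ is satisfiable, some $k$ of the vectors have rank at most $\gamma k$. Otherwise, every $k$ of them are linearly independent.*

*Proof.* By the Gilbert–Varshamov argument, there is $\delta_1=\delta_1(\gamma)>0$ with the following property. For every large $D$, one can find in time $2^{O(D)}$ a binary code of length $D$ and distance at least $\delta_1D$, whose parity-check matrix $H$ has at most $\gamma D/4$ rows.

Run Theorem 3.1 with
$$\gamma'=\min\{\gamma/4,\delta_1/3\},\qquad\eta'=\eta/3,\qquad k'=\lfloor k^{1-\eta'}\rfloor,$$
and the least permitted value $b'$ of its last parameter. The degree is at most $k/k'$. Replace every right vertex by the same number of copies, so that the new degree $D$ satisfies $k\le k'D\le2k$. Both conclusions of the theorem are preserved, and $D=\Theta(k^{\eta'})$.

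We create one vector for each edge. The vectors have one coordinate for each right vertex, and a block of coordinates for each left vertex, indexed by the rows of $H$. The vector of the $j$-th edge at a left vertex has the $j$-th column of $H$ in that vertex's block. It has a $1$ at the edge's right endpoint, and zeros elsewhere. There are $D2^{b'}\le2^b$ vectors for large $k$, and we pad with unit vectors on new coordinates.

If $\varphi$ is satisfiable, the $k'D\ge k$ edges leaving the non-expanding set have rank at most $(\gamma/4+\gamma')k'D\le\gamma k$.

Now let $\varphi$ be unsatisfiable. Take a nonempty set of edges whose vectors sum to zero, and let $S$ be its set of left endpoints. Each vertex of $S$ has at least $\delta_1D$ chosen edges. Each chosen edge shares its right endpoint with another chosen edge.

If $|S|\le k'/\gamma'$, the number of edges leaving $S$ that share their right endpoint with another such edge is at most
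$$2(D|S|-|\Gamma(S)|)\le2\gamma'D|S|<\delta_1D|S|,$$
a contradiction. So $|S|>k'/\gamma'$, and more than $\delta_1Dk'/\gamma'\ge k$ edges were chosen. □

### 4.2 Time lower bounds: proofs of Theorems 1.2, 1.3 and 1.5

All three proofs choose parameters in the same way. Let $\theta=\eta/2$. Given $\varphi$, let $b$ be the least integer above a fixed large constant such that
$$b\ge N/k(2^b)^{1-\theta}+k(2^b)^\theta.$$
It exists because $k(2^b)^\theta\le b/2$. Put $n=2^b$ and $k=k(n)$. For large $N$, the minimality of $b$ and the bound $k(n/2)\ge k/2$ give $b\le8N/k^{1-\theta}$.

Run the reduction with exponent $\theta$, followed by any procedure that takes time $n^{k^{1-\eta}+O(1)}$. The total time is $2^{O(N/k^\theta)}\mathrm{poly}(N)$. If the procedure decides which case holds and $k$ is large, this contradicts ETH, or rETH if the procedure is randomized.

*Proof of Theorems 1.3 and 1.5.* Use Lemma 4.1 and Theorem 3.1, respectively. In the first case, Gaussian elimination reduces the ambient dimension to $n$. □

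*Proof of Theorem 1.2(a).* Apply Lemma 4.1 with $\gamma/2$, and give the tester samples of $X=(\langle v_i,z\rangle)_{i\le n}$.

If $\varphi$ is unsatisfiable, $X$ is $k$-wise independent. Otherwise some $k$ coordinates are all zero with probability at least $2^{-\gamma k/2}$. For large $k$, the distance of $X$ from $(\epsilon,k)$-wise independence is then at least
$$2^{-\gamma k/2}-2^{-k}-\epsilon\ \ge\ 2^{-\gamma k}-\epsilon\ \ge\ \delta.\qquad\square$$

*Proof of Theorem 1.2(b).* Apply Theorem 3.1 with $\gamma$ small in terms of $\epsilon$ and $1-\epsilon-\delta$. Let $q$ be a power of two with $1\le q\sqrt\gamma Dk<2$. Mark each right vertex independently with probability $q$. Let $X_i=1$ if the $i$-th left vertex has a marked neighbor, and $X_i=0$ otherwise.

Suppose $\varphi$ is unsatisfiable, and fix $k$ coordinates. The all-zero pattern has probability at most $\exp(-(1-\gamma)/\sqrt\gamma)\le\epsilon$. Every other pattern has probability at most $qD<2/(\sqrt\gamma k)\le\epsilon$. Since also $2^{-k}\le\epsilon$, the string $X$ is $(\epsilon,k)$-wise independent.

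If $\varphi$ is satisfiable, some $k$ coordinates are all zero with probability at least $1-2\sqrt\gamma$. The distance is then at least $1-2\sqrt\gamma-2^{-k}-\epsilon\ge\delta$. □

## 5 Hidden cliques in quasirandom graphs

We prove Theorem 1.4 by building a graph $H$ that either has a large clique or is locally very sparse. We then add the edges of $G(n,1/2)$.

The construction is a randomized graph product [6] at roughly the birthday scale [1]. The use of two complementary sets, one of which must be rare, is inspired by [20]. Below, "with high probability" refers to $N\to\infty$.

### 5.1 The construction

Let $\theta=\eta/20$. Apply Theorem 3.1 with $\gamma=e^{-5}$, exponent $\theta$, $k=N$ and $b=\lceil2k^\theta\rceil$. Let $W$ be the set of left vertices. Put
$$t=\lceil k^{1/2+3\theta}\rceil,\qquad n=\lceil(e^32^b/k)^t\rceil,\qquad\psi(X)=\frac{|\Gamma(X)|}{\gamma Dk}+\frac{|X|}k\quad(X\subseteq W).$$
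For large $k$ we have $\ln n\le tb$ and $\lg n=\Theta(k^{1/2+4\theta})$.

Each of the $n$ vertices of $H$ is an independent copy of a pair $(C,A)$ of independent random subsets of $W$.

- The set $C$ consists of $t$ independent uniform elements of $W$.
- To form $A$, mark each right vertex with probability $1-e^{-t/(\gamma Dk)}$ and each left vertex with probability $1-e^{-t/k}$, independently. Keep the unmarked left vertices that have no marked neighbor.

Thus $\Pr[X\subseteq A]=e^{-t\psi(X)}$. These choices can be sampled with negligible error. Join $(C,A)$ to $(C',A')$ if $C\subseteq A'$ and $C'\subseteq A$.

The *box* $[Y,X]$ is the set of pairs with $C\subseteq Y$ and $X\subseteq A$. Its *weight* is the expected number of vertices of $H$ in it. The weight is between one and two times
$$\Big(e^3\,\frac{|Y|}k\,e^{-\psi(X)}\Big)^t.\tag{2}$$

If $\varphi$ is satisfiable, the non-expanding set $S$ has $\psi(S)\le2$. So $[S,S]$ has weight at least $e^t$. Its vertices are pairwise adjacent, and with high probability there are at least $e^t/2\ge2^{(\lg n)^{1-\eta}}$ of them.

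### 5.2 Local sparsity

Now let $\varphi$ be unsatisfiable. Call a box *light* if its weight is at most $e^{-t}$. Put
$$K=k(b+5),\qquad j=\lceil4Kb/t\rceil=O(k^{1/2-\theta}),\qquad\Delta=16jb=O(k^{1/2}).$$
Note that $\Delta=o(\lg n)$.

**Claim 5.1.** *For all $X,Y\subseteq W$, at least one of $[Y,X]$ and $[X,Y]$ is light. If $|X|\ge K$, then $[Y,X]$ is light.*

*Proof.* Let $|X|=\rho k$. If $\rho\le1/\gamma$, expansion gives $\psi(X)\ge\rho/\gamma$. Otherwise $\psi(X)\ge\rho>1/\gamma$. In both cases $\rho e^{-\psi(X)}\le\gamma$, and the same holds for $Y$. By (2), the product of the two weights is at most $4(e^6\gamma^2)^t=4e^{-4t}$.

If $|X|\ge K$, then $\psi(X)\ge b+5$. So $[Y,X]$ has weight at most $2e^{-2t}$. □

For a set $T$ of vertices of $H$, let $Y_T$ be the union of their sets $C$, and let $X_T$ be the intersection of their sets $A$. Then $T$ lies in $[Y_T,X_T]$, and every common neighbor of $T$ lies in $[X_T,Y_T]$.

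**Claim 5.2.** *With high probability, $[X_T,Y_T]$ is light for every set $T$ of $j$ vertices.*

*Proof.* Consider the boxes $[Y,X]$ with $|X|\le K$ and with either $|Y|\le K$ or $Y=W$. There are at most $e^{3Kb}$ of them. A light box contains $j$ vertices with probability at most $e^{-tj}\le e^{-4Kb}$. So with high probability no light box in this collection does.

Assume this, and fix $T$. If $|X_T|\ge K$, then $T$ lies in a light box $[W,X]$ with $|X|=K$, which is impossible. If $|Y_T|\ge K$, then $[X_T,Y_T]$ is light by Claim 5.1. Otherwise $[Y_T,X_T]$ is in the collection and contains $T$, so it is not light. Claim 5.1 again shows that $[X_T,Y_T]$ is light. □

**Lemma 5.3.** *With high probability, every set of $\ell\le\lg^2n$ vertices spans at most $\Delta\ell$ edges of $H$.*

*Proof.* It suffices to exclude subgraphs of minimum degree at least $\Delta$ on $\ell\le\lg^2n$ vertices. In a random ordering of such a subgraph, a given vertex has fewer than $j$ earlier neighbors with probability at most $j/\Delta$. So some ordering has $\sigma\le\ell/(16b)$ such vertices, which we call *seeds*. On the event of Claim 5.2, each non-seed lies in a light box determined by $j$ earlier vertices.

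We bound the probability of such a configuration. There are at most $n^\ell$ ordered lists, at most $2^\ell$ choices of seed positions, and at most $\ell^j$ choices of earlier vertices for each non-seed. Since $t/j=\Omega(k^{4\theta})$, we have $\ell^j\le e^{t/2}$.

Expose the vertices in order. For each non-seed, the conditional probability that its designated box is light and contains it is at most $e^{-t}/n$. The total probability for a given $\ell$ is therefore at most
$$2^\ell\max_{\sigma\le\ell/(16b)}n^\sigma e^{-t(\ell-\sigma)/2}\ \le\ 2^\ell e^{t\ell/16}e^{-t\ell/4}.$$
The sum over $\ell\ge1$ is $o(1)$. □

*Proof of Theorem 1.4.* Let $G$ be the union of $H$ and an independent copy of $G(n,1/2)$. If $\varphi$ is satisfiable, $G$ has the required clique with high probability. Otherwise, fix an $H$ that satisfies Lemma 5.3.

For $\ell=\lfloor(2+\zeta)\lg n\rfloor+1$, the probability that $G$ has a clique or an independent set of size $\ell$ is at most
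$$2n^\ell\,2^{-\binom\ell2+\Delta\ell}=o(1).$$

Next let $\ell=\lceil4\zeta^{-2}\lg n\rceil$, and consider two disjoint sets of size $\ell$. By Hoeffding's inequality, their density in the random graph differs from $1/2$ by more than $\zeta/2$ with probability at most $2e^{-\zeta^2\ell^2/2}=o(n^{-2\ell})$. The edges of $H$ add at most $2\Delta/\ell=o(1)$ to the density. A union bound handles all such pairs, and larger sets follow by averaging. So $G$ is $\zeta$-quasirandom with high probability.

Finally, $(1/2+4\theta)(2-\eta)<1$, so $n^{(\lg n)^{1-\eta}}=2^{o(N)}$. The construction takes time $\mathrm{poly}(n)$. An algorithm as in the theorem would therefore contradict rETH. □

## A Proofs deferred from Section 3

### A.1 Arithmetization: proof of Lemma 3.3

We route the consistency constraints of $\varphi$ through a grid, as is common in short PCPs [25].

**Arrays.** Let $H=\{0,\dots,h-1\}\subset\mathbb F$ and $\ell=3\lceil N/h^{m-1}\rceil$. A *cell* is a pair $(l,\xi)\in[\ell]\times H^{m-1}$. Give each occurrence of a literal its own cell, so that the three cells of a clause have the same $\xi$. Let $\sigma$ be a permutation that cycles through the occurrences of each variable and fixes the unused cells.

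For an array $a$ of field elements indexed by cells, the *equation* of a clause is $\prod(a(\text{cell})-v)=0$. The product runs over its three cells, and $v\in\{0,1\}$ is the value of the variable that makes the literal true. Then $\varphi$ is satisfiable if and only if some array satisfies all clause equations and $a\circ\sigma=a$.

**Routing.** Every permutation of a product $X\times Y$ is a composition of three permutations, where the outer two change only the $X$-coordinate and the middle one changes only the $Y$-coordinate. This classical fact [5] follows from König's edge-coloring theorem, and the decomposition can be found in polynomial time.

By induction, $\sigma=\sigma_1\circ\dots\circ\sigma_J$ with $J=2m-1$, where each $\sigma_j$ changes just one of the $m$ coordinates of a cell. Put $a_0=a$ and $a_j=a_{j-1}\circ\sigma_j$. The condition $a\circ\sigma=a$ becomes $a_J=a_0$.

**Equations on the grid.** Write $x=(\xi,z)\in\mathbb F^{m-1}\times\mathbb F$. We use the following unknown maps $\mathbb F^m\to\mathbb F^\ell$.

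- There are maps $A_0,\dots,A_J$, and $\mathcal I$ requires their $z$-derivatives to vanish.
- Whenever $\sigma_j$ changes a coordinate $\xi_i$, there is a map $U_j$, and $\mathcal I$ requires its $\xi_i$-derivative to vanish.

At each point $(\xi,z)\in H^m$ we impose these equations on the values of the maps there:

1. $A_0$ satisfies the equations of the clauses placed at $\xi$, and $A_J=A_0$.
2. If $\sigma_j$ changes the coordinate $l$, then $(A_j)_l=(A_{j-1})_{l'}$ whenever $\sigma_j(l,\xi)=(l',\xi)$.
3. If $\sigma_j$ changes $\xi_i$, then $U_j=A_{j-1}$ when $z=\xi_i$. Also, $(A_j)_l=(U_j)_l$ when $z$ is the $\xi_i$-coordinate of $\sigma_j(l,\xi)$.

Suppose $\varphi$ is satisfiable. Let $A_j$ extend $a_j$ with individual degrees less than $h$, and obtain $U_j$ from $A_{j-1}$ by substituting $z$ for $\xi_i$. All the conditions then hold.

Conversely, a polynomial of degree less than $p$ whose derivative in some variable vanishes does not depend on that variable. So maps of degree less than $p$ that satisfy the conditions define arrays $a_j(l,\xi)=A_j(\xi,0)_l$. In case 3, let $\sigma_j(l,\xi)=(l,\xi')$ and $z=\xi'_i$. Then
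$$a_j(l,\xi)=U_j(\xi,z)_l=U_j(\xi',z)_l=a_{j-1}(l,\xi').$$
Together with case 2, this gives $a_j=a_{j-1}\circ\sigma_j$ for all $j$. Hence $\varphi$ is satisfiable.

**Identities.** Each grid point has $O(\ell)$ equations, of degree at most $3$. Pad these lists to equal length with trivial equations, and interpolate their coefficients over $H^m$. This gives $O(\ell)$ polynomials $\Psi(x,y)$ of individual degree less than $h$ in $x$.

For the maps constructed from a satisfying assignment, substitution into $\Psi$ gives a polynomial of degree at most $4mh=d$ that vanishes on $H^m$. It therefore equals $\sum_{i\le m}Z(x_i)Q_{\Psi,i}(x)$, where $Z(t)=\prod_{c\in H}(t-c)$ and $\deg Q_{\Psi,i}\le d$ [2].

Let $P$ consist of the $A_j$, the $U_j$ and the $Q_{\Psi,i}$. Let $\mathcal E$ consist of the polynomials $\Psi-\sum_iZ(x_i)y_{\Psi,i}$, where $y_{\Psi,i}$ stands for the component $Q_{\Psi,i}$. These identities imply the grid equations, and $w=O(\ell)$. □

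### A.2 The low-degree test: proof of Lemma 3.4

We use the transitivity argument of Raz and Safra [26] at each level of the tree.

Let $\Lambda$ be a coset of a node $E$ of dimension $j$. A random incidence *in $\Lambda$* is obtained by choosing a uniform leaf below $E$, a uniform coset $u\subseteq\Lambda$ of that leaf, and a uniform $x\in u$. The *agreement* of $\Lambda$ is the probability that $f_u$ is defined and $f_u(x)=\pi(x)$.

We prove the following by induction on $j$. For every $a>0$ there is $\beta_j(a)>0$ such that, for $r$ and $p/d$ large enough, every $\Lambda$ with agreement at least $a$ carries a map $G$ of degree at most $2^{j-2}d$ with
$$\Pr[f_u=G|_u\text{ and }f_u(x)=\pi(x)]\ge\beta_j(a).\tag{3}$$
The case $j=m$ gives the lemma. For $j=2$, take $G=f_u$ and $\beta_2(a)=a$.

Let $j\ge3$. The cosets in $\Lambda$ of the children of $E$ are $\nu=rp$ hyperplanes, in $r$ parallel classes. Call a hyperplane *good* if its agreement is at least $a/2$. At least an $a/2$ fraction of them are good.

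By induction, each good $\Psi$ has a map $G_\Psi$ of degree at most $d_1=2^{j-3}d$ that satisfies (3) in $\Psi$ with the bound $\beta'=\beta_{j-1}(a/2)$. In particular, $G_\Psi=\pi$ on at least a $\beta'$ fraction of $\Psi$. Put $\rho=(a\beta'/2)^2/2$, and assume that
$$1/r+d_1/p\le\rho^2/24.$$
Call two good hyperplanes *adjacent* if they are in different classes and their maps agree on their whole intersection.

**Many pairs are adjacent.** Choose a uniform $x\in\Lambda$ and two independent uniform classes, and take their hyperplanes through $x$. By Cauchy–Schwarz, with probability at least $2\rho$ both are good and both maps equal $\pi$ at $x$.

The classes coincide with probability $1/r$. When they differ, the two hyperplanes are uniform in their classes, and $x$ is uniform in their intersection. A non-adjacent good pair then agrees at $x$ with probability at most $d_1/p$. So at least a $\rho$ fraction of the $\nu^2$ ordered pairs are adjacent.

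**Adjacency is almost transitive.** Let $\Psi_1,\Psi_2$ be good, non-adjacent, and in different classes. Then $G_{\Psi_1}-G_{\Psi_2}$ is nonzero on $\Psi_1\cap\Psi_2$. Each other class cuts this intersection into $p$ equal parts, because any three of the defining functionals are independent. The difference vanishes on at most $d_1$ of these parts. Hence $\Psi_1$ and $\Psi_2$ have at most $d_1r$ common neighbors.

**A large consistent set.** Let $X$ be the neighborhood of a uniform hyperplane. Let $Z$ count the non-adjacent ordered pairs in $X$, including pairs from the same class. Then
$$\mathbf E|X|^2\ge\rho^2\nu^2\qquad\text{and}\qquad\mathbf EZ\le\nu^2(1/r+d_1/p)\le\rho^2\nu^2/24.$$
So some choice has $|X|^2-12Z\ge\rho^2\nu^2/2$.

Let $X'$ consist of the members of $X$ that are adjacent to at least $2|X|/3$ members of $X$. Since $Z\le|X|^2/12$, we have $|X'|\ge3|X|/4\ge\rho\nu/2$. Any two members of $X'$ have at least $|X|/3>d_1r$ common neighbors. They are therefore adjacent unless they are in the same class.

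**Gluing.** Since $|X'|>2d_1r+p$, two classes each contain more than $2d_1$ members of $X'$. Choose affine coordinates on $\Lambda$ in which these classes are the level sets of $t_1$ and of $t_2$.

Interpolate in $t_1$ the maps of $d_1+1$ members of $X'$ from the first class. This gives a map $G$ of degree at most $d_1$ in $t_1$ and total degree at most $2d_1$.

If $\Psi\in X'$ is in the second class, then $G|_\Psi$ and $G_\Psi$ both have degree at most $d_1$ in $t_1$. They agree for $d_1+1$ values of $t_1$, so they are equal. For any other $\Psi\in X'$, the map $G|_\Psi-G_\Psi$ has degree at most $2d_1$ and vanishes on more than $2d_1$ level sets of $t_2$ in $\Psi$. So it is zero.

Thus $G$ extends $G_\Psi$ for every $\Psi\in X'$, and (3) holds with $\beta_j(a)=\beta'\rho/2$. This constant depends only on $j$ and $a$, which completes the induction. □
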